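# Tight Lower Bounds for Performance-Based Auctions with Independent Test-Production Gaps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Performance-based auctions for federated learning (FL) rank buyers by model improvements measured on test data, while welfare is earned in production. Li et al. bound the resulting loss using a sub-Gaussian parameter. We determine how small any allocation rule can make the worst-case expected welfare loss. We assume that the test-production gaps are independent across buyers and that their laws do not depend on the true improvements.

For known gap laws and any matroid constraint on the winners, the optimal loss is within constant factors of a *revenue* computed from the gaps. If the laws are unknown and the seller has $k\ge1$ independent past gaps per buyer, the best competitive ratio against this optimum is $\Theta((N/K)^{1/k})$ when at most $K$ of $N$ buyers may win. For a general matroid, its density replaces $N/K$. With no past gaps and zero-mean sub-Gaussian laws, we prove a tight logarithmic penalty. We also find the leading constant of the expected fixed-price profit gap for bounded scores and sub-Gaussian noise, whose order Li et al. left undetermined.

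## 1 INTRODUCTION

A buyer of an FL service usually knows what a unit of model improvement is worth, but not how much improvement the seller's data will bring. Li et al. [10] therefore collect per-unit bids, train one model per buyer, and rank buyers by bid times test improvement. Their auction K-FLA selects $K$ of $N$ buyers. Because test and production improvements differ, it can select the wrong ones.

Two kinds of guarantees are available. The first uses a common tail bound. For unit values and zero-mean $\sigma$-sub-Gaussian gaps, K-FLA loses at most $2K\sigma\sqrt{2\ln(NK(N-K))}$ in welfare with probability at least $1-1/N$ [10, Theorem 4.5]. This does not say whether another rule could do much better.

The second compares with the best rule for the actual noise laws. Mahdian, Mao and Wang [12] show that subtracting a suitable offset from each observation is optimal up to a constant factor. Their theorem selects a single option, with offsets computed from known laws.

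**Challenges.** Three issues arise in FL auctions.

*C1. Many winners with different gaps.* Each gap is multiplied by its buyer's value. The errors are therefore heterogeneous, and they interact through the limit on winners.

*C2. Lower bounds for irregular laws.* A discrete or skewed gap might be decoded from the observed score. A lower bound for every law must exclude this possibility.

*C3. Few production measurements.* Production performance becomes known only after deployment. The seller may have just a few past gaps with which to calibrate each buyer's test.

**Contributions.** The first three results assume independent gaps whose laws do not depend on the true improvements. They concern expected loss, in the worst case over real production improvements.

*1) The optimal loss for all gap laws.* We characterize it up to absolute constants under every matroid constraint (Theorem 4.1). An auction that subtracts the median gaps attains it. This extends the guarantee of [12] from one winner to all matroids.

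*2) A tight lower bound on calibration.* With $k\ge1$ independent past gaps per buyer, the best competitive ratio is $\Theta((N/K)^{1/k})$ for at most $K$ winners (Theorem 4.3). Thus $\Theta(\log(eN/K))$ past gaps per buyer are necessary and sufficient for a constant ratio. The lower bound holds even for bounded zero-mean gaps.

*3) The limit without calibration.* Suppose the score gaps are zero-mean and $\sigma$-sub-Gaussian, and the optimal loss is at most $\ell\le e^{-4}K\sigma$. Without further knowledge of the laws, the best guarantee is $\Theta(\ell\ln(K\sigma/\ell))$. K-FLA with a zero reserve attains it (Theorem 4.4).

*4) The profit gap.* For scores in $[0,1]$ and zero-mean $\sigma$-sub-Gaussian gaps, the worst expected drop in optimal fixed-price profit is $(1+o(1))\sigma N\sqrt{2\ln n}$ as $n=\min\{N,1/\sigma\}\to\infty$ (Theorem 5.1).

## 2 BACKGROUND

### 2.1 Performance-Based Auctions

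Buyer $i$ has value $v_i>0$ per unit of improvement and bids $b_i$. Her production improvement is $\bar\alpha_i$ and her test improvement is $\hat\alpha_i=\bar\alpha_i+\eta_i$. Either may be negative.

K-FLA selects the $K$ largest scores $b_i\hat\alpha_i$ and charges the next score. It aborts if that price is not positive. Under truthful bidding, we write
$$x_i=v_i\bar\alpha_i,\qquad a_i=v_i\eta_i,\qquad y_i=x_i+a_i$$
for the production score, score gap and test score. We also write $x(S)=\sum_{i\in S}x_i$ and $x^+=\max\{x,0\}$.

### 2.2 Constraints on Winners

The feasible winner sets $\mathcal I$ form a matroid of rank $K$, with rank function $\mathrm{rk}$. Every single buyer is feasible. Examples are "at most $K$ winners" and separate quotas for groups of buyers. We use three standard facts [4, 8].

* **(M1)** The convex hull of the indicators of feasible sets is $P=\{p\ge0: p(S)\le\mathrm{rk}(S)\text{ for all }S\}$.
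* **(M2)** The greedy algorithm with fixed tie-breaking returns a maximum-weight basis $W$. If $i\notin W$, then $W$ is the greedy basis after deleting $i$. If $i\in W$, then $W-i$ is the greedy basis after contracting $i$. Also,
$$\mathrm{OPT}(x):=\max_{S\in\mathcal I}x(S)=\int_0^\infty\mathrm{rk}\{i:x_i>s\}\,ds.$$
* **(M3)** For bases $S,O$ there is a bijection $\varphi:S\setminus O\to O\setminus S$ such that every $S-j+\varphi(j)$ is a basis.

The *density* is $\chi=\max_{S\ne\emptyset}|S|/\mathrm{rk}(S)$. By (M1), the constant vector $1/\chi$ lies in $P$. For at most $K$ winners, $\chi=N/K$.

## 3 CALIBRATED FL AUCTION PARADIGM

**Assumption 1.** *The score gaps $a_i$ are independent, and their laws $\mu=(\mu_1,\dots,\mu_N)$ do not depend on $x$.*

**Loss.** A rule $\mathcal A$ chooses $W\in\mathcal I$ from the test scores and its own randomness. Define
$$L(\mathcal A,\mu)=\sup_{x\in\mathbb R^N}\mathbb E[\mathrm{OPT}(x)-x(W)],\qquad L^*(\mu)=\inf_{\mathcal A}L(\mathcal A,\mu).$$
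The rules in this infimum know $\mu$ and the values, and need not be truthful.

**Revenue of the gaps.** For a random variable $e$ and $p\in[0,1]$, let
$$R(e,p)=\sup_{d>0}\ d\cdot\min\{p,\Pr[e\ge d]\}.$$
This is the best revenue from posting a price to a customer of value $e$, with the sale probability capped at $p$. For a vector of random variables, let
$$U(e)=\sup_{p\in P}\sum_iR(e_i,p_i),\qquad D(e)=\max_{S\in\mathcal I}\sum_{i\in S}R(-e_i,1).$$
The two tails enter differently. Any buyer can win by an upward error, but downward errors matter only for buyers who should win.

Since $e+e'\ge d$ implies $e\ge d/2$ or $e'\ge d/2$,
$$R(e+e',p)\le2R(e,p)+2R(e',p).\tag{1}$$
The same inequality follows for $U$ and $D$.

### 3.1 Auction Template

**Mechanism 1** Calibrated FL auction

1. **Calibration:** Fix offsets $\theta_i$ without using the bids or current tests.
2. **Bids and training:** Collect the bids and evaluate one FL model per buyer.
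3. **Allocation:** Scan buyers with positive score $b_i(\hat\alpha_i-\theta_i)$ in decreasing order, breaking ties by index. Accept each buyer whose addition is feasible.
4. **Payment:** Charge each winner the infimum of the scores with which she would win.

Each buyer faces a price that her report cannot change. The auction is therefore truthful and individually rational for the calibrated test value $v_i(\hat\alpha_i-\theta_i)$. We do not claim truthfulness for production values. With zero offsets and at most $K$ winners, this is K-FLA with a zero reserve in place of aborting.

**Lemma 3.1.** *If the errors $e_i=a_i-v_i\theta_i$ are independent, Mechanism 1 has expected loss at most $4U(e)+2D(e)$ for every $x$.*

*Proof.* Add $K$ dummy buyers with zero scores and errors, who win ties. The $K$-sets whose real members are feasible are the bases of a matroid. Padded with dummies, the winner set is its greedy basis $W$ for $x+e$. Let $O$ be an optimal basis for $x$.

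For each basis $S$, fix a bijection as in (M3). For each matched pair $j\in S\setminus O$ and $i\in O\setminus S$, put
$$g_i(S)=g_j(S)=(x_i-x_j)^+/2.$$
Put $g=0$ for all other buyers. In a pair matched for $W$, optimality gives $x_j+e_j\ge x_i+e_i$. If $g>0$, then $e_j\ge g$ or $-e_i\ge g$. Hence the loss is at most
$$2\sum_{j\in W\setminus O}g_j(W)\mathbf 1[e_j\ge g_j(W)]+2\sum_{i\in O\setminus W}g_i(W)\mathbf 1[-e_i\ge g_i(W)].\tag{2}$$
Dummies contribute nothing to either sum.

By (M2), the coefficients in (2) act as posted prices. For $i\in O$, let $G_i$ be $g_i$ evaluated at the greedy basis with $i$ deleted. It is independent of $e_i$ and equals $g_i(W)$ when $i\notin W$. The second sum thus has expectation at most $\sum_{i\in O}R(-e_i,1)\le D(e)$.

For a real buyer $j\notin O$, let $G_j$ be $g_j$ evaluated at $j$ together with the greedy basis after contracting $j$. It is independent of $e_j$ and equals $g_j(W)$ when $j\in W$. Let $A_j=\{j\in W,\ e_j\ge G_j\}$ and $p_j=\Pr[A_j]$. Setting $p_i=0$ on $O$ gives a vector $p\in P$.

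We may assume that $p_j>0$ and that $d_0=R(e_j,p_j)/p_j$ is finite. Every $d>d_0$ has $\Pr[e_j\ge d]<p_j$, and so $d\Pr[e_j\ge d]\le R(e_j,p_j)$. Splitting according to whether $G_j\le d_0$ gives
$$\mathbb E[G_j\mathbf 1_{A_j}]\le d_0p_j+R(e_j,p_j)=2R(e_j,p_j).$$
The first sum in (2) therefore has expectation at most $2U(e)$. □

### 3.2 Reduction to Single Buyers

Our welfare lower bounds use random instances in which the sign of each production score is hard to guess.

**Lemma 3.2.** *Draw the pairs (production score, observed data) independently across buyers. Suppose $|x_i|\ge c_i$, and every guess of whether $x_i>0$ from buyer $i$'s data errs with probability at least $\varepsilon_i$. Let $\pi_i=\Pr[x_i>0]$. Then every rule has expected loss at least*

* *(a) $\sum_ic_i\varepsilon_i$, if $\{i:\pi_i>0\}\in\mathcal I$;*
* *(b) $\sum_i(c_i\varepsilon_i-\lambda\,\mathbb E x_i^+)$, if $\pi\in\lambda P$ and each $\mathbb Ex_i^+$ is finite.*

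*Proof.* Call $i$ misclassified if $\mathbf 1[i\in W]\ne\mathbf 1[x_i>0]$. The loss equals
$$\sum_i|x_i|\,\mathbf 1[i\text{ misclassified}]-\Big(\sum_ix_i^+-\mathrm{OPT}(x)\Big).$$
Conditional on the other buyers' data and the rule's coins, the decision on $i$ is a guess from her own data. The first term thus has expectation at least $\sum_i c_i\varepsilon_i$. In case (a), the second term vanishes.

For (b), fix $s>0$. Let $T=\{i:x_i>s\}$ and $q_i=\Pr[i\in T]\le\pi_i$. A member of $T$ outside $\mathrm{span}(T-i)$ belongs to every basis of $T$. By independence and (M1),
$$\mathbb E\,\mathrm{rk}(T)\ge\sum_iq_i\Pr[i\notin\mathrm{span}(T-i)]\ge\mathbb E|T|-\mathbb E\,q(\mathrm{span}\,T)\ge(1-\lambda)\mathbb E|T|.$$
Integrating over $s$ gives $\mathbb E\,\mathrm{OPT}(x)\ge(1-\lambda)\sum_i\mathbb Ex_i^+$. □

## 4 OPTIMAL WELFARE LOSS WITH LIMITED WINNERS

Assumption 1 holds throughout this section. Let $m_i$ be a median of $a_i$, and let $z_i=a_i-m_i$.

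### 4.1 Known Gap Laws

**Theorem 4.1.** *For every matroid and all gap laws,*
$$\max\{U(z)/160,\ D(z)/4\}\ \le\ L^*(\mu)\ \le\ 4U(z)+2D(z).$$
*Mechanism 1 achieves the upper bound with the median offsets $\theta_i=m_i/v_i$. These are medians of the $\eta_i$ and can be chosen without knowing the values.*

*Proof.* The upper bound is Lemma 3.1.

For the lower bound, first consider one buyer and omit her index. Take intervals $I_-$ and $I_+$ lying at least $d/2$ below and above a point $\tau$. Suppose $z$ falls in them with probabilities $q_-,q_+>0$, and let $\nu_-,\nu_+$ be its conditional laws. Independently of $z$, draw $x+\tau$ from $\nu_+$ with probability $\pi$ and from $\nu_-$ otherwise. Then $|x|\ge d/2$.

The seller observes $x+\tau+z$, up to a known shift. On $\{x>0\}$, its sub-probability law dominates $\pi q_-(\nu_+*\nu_-)$. On $\{x<0\}$, it dominates $(1-\pi)q_+(\nu_-*\nu_+)$. Convolution commutes, so every guess of the sign errs with probability at least
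$$\varepsilon=\min\{\pi q_-,\ (1-\pi)q_+\}.\tag{3}$$
Below, buyers who are unused or have no relevant tail get $x_i=0$.

*Lower tails.* Take $I_-=(-\infty,-d]$, $I_+=[0,\infty)$ and $\pi=1/2$. Since $q_-\le1/2\le q_+$, we obtain $c\varepsilon=d\Pr[z\le-d]/4$ with $c=d/2$. Apply this to each member of a feasible set and optimize each $d$. Lemma 3.2(a) gives $L^*\ge D(z)/4$.

The mirrored argument gives $L^*\ge R(z_i,1)/4$ for each $i$. We may therefore assume that all these revenues are finite.

*Upper tails.* Fix $p\in P$. For a buyer with $R(z_i,p_i)>0$, choose $d_i$ such that $h_i=\min\{p_i,\Pr[z_i\ge d_i]\}$ satisfies $d_ih_i>\frac23R(z_i,p_i)$. Then $\Pr[z_i\ge3d_i]\le h_i/2$, since otherwise the price $3d_i$ would earn more than $R(z_i,p_i)$.

Take $I_-=(-\infty,0]$, $I_+=[d_i,3d_i)$, $\tau=d_i/2$ and $\pi_i=h_i/20$. Now $q_-\ge1/2$ and $q_+\ge h_i/2$, so (3) gives $\varepsilon_i\ge\pi_i/2$. Also $\mathbb Ex_i^+\le\frac52d_i\pi_i$. Lemma 3.2(b) with $\lambda=1/20$ yields
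$$L^*\ge\sum_id_i\pi_i\Big(\frac14-\frac18\Big)=\frac1{160}\sum_id_ih_i.$$
Take the supremum over the $d_i$ and over $p$. □

The theorem gives an explicit form of the bound in [10] for unequal values and variances.

**Corollary 4.2.** *Allow at most $K$ winners. Let $a_i$ be zero-mean and $s_i$-sub-Gaussian, with $s_1\ge\dots\ge s_N>0$. Put*
$$S=\sum_{i\le K}s_i,\qquad \tau=\max_{K\le n\le N}s_n\sqrt{\ln(n/K)}.$$
*With zero offsets, Mechanism 1 loses $O(S+K\tau)$. If $a_i\sim\mathcal N(0,s_i^2)$, then $L^*=\Omega(S+K\tau)$.*

*Proof.* The tail bound gives $R(\pm a_i,1)\le s_i$. Thus $D(a)\le S$, and the first $2K$ buyers contribute at most $2S$ to $U(a)$.

For $i>2K$, we have $\Pr[a_i\ge u\tau]\le(K/i)^{u^2/2}$, and $u(K/i)^{u^2/2}$ decreases for $u\ge2$. Hence $R(a_i,p_i)\le2\tau p_i+2\tau(K/i)^2$. Summing gives $U(a)\le2S+3K\tau$, and Lemma 3.1 applies.

A standard Gaussian $g$ satisfies $\Pr[g\ge u]\ge ce^{-u^2}$ for all $u\ge0$, for an absolute constant $c\in(0,1)$. The prices $s_i$ give $D(a)\ge cS/e$. For $n>K$, use $p_i=K/n$ and the price $s_n\sqrt{\ln(n/K)}$ for each $i\le n$. This gives $U(a)\ge cK\tau$. Apply Theorem 4.1. □

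### 4.2 Impact of Limited Calibration Data

Now the laws are unknown.

**Assumption 2.** *The seller has $k$ past gaps for each buyer, drawn from that buyer's law. All past and current gaps are independent.*

A rule is *$\rho$-competitive* if $L(\mathcal A,\mu)\le\rho L^*(\mu)$ for all $\mu$. The expectation includes the past gaps.

**Theorem 4.3.** *Under Assumptions 1 and 2, for every matroid and every $k\ge1$, the best competitive ratio is $\Theta(\chi^{1/k})$, with absolute constants. Mechanism 1 attains this order. Every rule has ratio at least $\chi^{1/k}/96$, even on bounded zero-mean laws.*

*Proof.* **Two buyer types.** Let all values equal 1. Fix $0<\beta\le1/2$, and put
$$\gamma=\frac1{2k+2},\qquad M=\frac\beta\gamma e^{1/\beta-2}.$$
Let $Z\in[0,M]$ satisfy $\Pr[Z\ge t]=\min\{\gamma,\beta/t\}$ for $0<t\le M$. Then $R(Z,1)=\beta$ and $\mathbb EZ=\beta+\beta\ln(M\gamma/\beta)=1-\beta$. Let $\xi$ be Bernoulli with mean $\beta$.

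| Type | Score $x_i$ | Gap $a_i$ | Median | $R(z_i,1)$ | $R(-z_i,1)$ |
|---|---|---|---|---|---|
| A | $-1/2$ | $\beta-\xi$ | $\beta$ | $0$ | $\beta$ |
| B | $1/2$ | $\beta-1+Z$ | $\beta-1$ | $\beta$ | $0$ |

Both gap laws are bounded and have mean zero. Consider the observation that every past gap equals $\beta-1$ and the test score equals $\beta-1/2$. Its probability is $\beta^k(1-\beta)$ for type A and $(1-\gamma)^{k+1}\ge1/2$ for type B. If type B has prior probability $\pi$, every guess of the type therefore errs with probability at least
$$\min\{\pi/2,\ (1-\pi)\beta^k(1-\beta)\}.\tag{4}$$

**Lower bound.** Set $\beta=\chi^{-1/k}$. If $\beta>1/2$, the claim follows because no ratio is below 1.

Otherwise choose $J$ with $|J|=\chi\,\mathrm{rk}(J)>0$. Independently make each buyer in $J$ type B with probability $\pi=1/(4\chi)$, and type A otherwise. All other buyers have zero scores and gaps. The minimum in (4) is $\pi/2$. Lemma 3.2(b) with $\lambda=1/4$ gives expected loss at least
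$$|J|\Big(\frac\pi4-\frac\pi8\Big)=\frac{\mathrm{rk}(J)}{32}.$$

For every realization of the types, $D(z)\le\beta\,\mathrm{rk}(J)$. Also, $U(z)$ is at most $\beta$ times the number of type B buyers, whose mean is $\mathrm{rk}(J)/4$. Theorem 4.1 gives $\mathbb EL^*\le3\beta\,\mathrm{rk}(J)$. A $\rho$-competitive rule must therefore have $\rho\ge1/(96\beta)$.

**Upper bound.** Put $\rho=\chi^{1/k}$, $s=\ln\rho$, $\kappa=\lceil k/(2+s)\rceil$ and $r=k-\kappa+1$. Then $k/r\le(2+s)/(1+s)\le2$, so
$$k/\kappa\le2+s\le2\rho,\qquad \binom kr^{1/r}\le4,\qquad \chi^{1/r}=e^{sk/r}\le e\rho.$$
Let $\theta_i$ be the $\kappa$-th largest past value of $\eta_i$, and let $t_i=v_i\theta_i-m_i$. Then $t_i$ is the $\kappa$-th largest of $k$ independent copies of $z_i$. The errors $z_i-t_i$ are independent across buyers. By Lemma 3.1 and (1), the loss is at most
$$8U(z)+4D(z)+8U(-t)+4D(-t).\tag{5}$$

Markov's inequality gives $\Pr[t_i\ge d]\le(k/\kappa)\Pr[z_i\ge d]$. Hence $D(-t)\le2\rho\,U(z)$.

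The event $t_i\le-d$ requires at least $r$ copies to be at most $-d$. Its probability is at most $\binom kr q^r$, where $q=\Pr[z_i\le-d]$. Bounding a minimum by a weighted geometric mean, for $p>0$,
$$d\min\Big\{p,\binom krq^r\Big\}\le4p^{1-1/r}\,dq.$$
Moreover, $p^{1-1/r}\le\chi^{1/r}(p+1/\chi)$, as one sees by comparing $p$ with $1/\chi$. Thus
$$R(-t_i,p_i)\le4e\rho\,(p_i+1/\chi)\,R(-z_i,1).$$
Both $p$ and the constant vector $1/\chi$ lie in $P$. By (M1), summing gives $U(-t)\le8e\rho\,D(z)$.

Expression (5) is therefore at most $16\rho\,U(z)+178\rho\,D(z)$. This is $O(\rho L^*)$ by Theorem 4.1. □

**Remark 1.** Suppose exactly $K\le N/2$ buyers must win. Lemma 3.1 holds with the same proof and no dummies. Fixing $x_i=0$ for $K$ buyers leaves the at-most-$K$ problem on the others. Those $K$ buyers can be chosen to preserve all of $D(z)$, or at least half of any sum defining $U(z)$. Hence Theorem 4.1 holds with 320 in place of 160. Giving them zero gaps also transfers Theorem 4.3, since $(N-K)/K\ge N/(2K)$. The case $K=1$ is the selection problem of [12].

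### 4.3 Auctions without Calibration

With no past gaps, we return to the zero-mean sub-Gaussian assumption of [10].

**Theorem 4.4.** *Let $\Gamma=K\sigma/\ell\ge e^4$. Consider all profiles of independent, zero-mean, $\sigma$-sub-Gaussian score gaps with $L^*\le\ell$. With zero offsets, Mechanism 1 loses $O(\ell\ln\Gamma)$ on each of them. Every rule that is not told the profile and has no past gaps loses at least $(\ell\ln\Gamma)/64$ on one of them.*

*Proof.* Let $B=\max_{S\in\mathcal I}\sum_{i\in S}|m_i|$. Since $a=z+m$, Lemma 3.1 and (1) bound the loss by $8U(z)+4D(z)+12B$. Theorem 4.1 gives $U(z)+D(z)\le164\ell$.

A median is within one standard deviation of the mean, so $\mathbb Ez_i^2\le2\sigma^2$. Also $|m_i|=|\mathbb Ez_i|\le\mathbb E|z_i|$. Therefore
$$B\le\int_0^\infty\min\Big\{K,\ \frac{164\ell}t,\ \frac{2K\sigma^2}{t^2}\Big\}dt\le3\ell+328\ell\ln\Gamma,$$
where we split the integral at $\ell/K$ and $K\sigma^2/\ell$. This proves the upper bound.

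For the lower bound, use the two types with $k=0$ and $\beta=2/\ln\Gamma$. Multiply all scores and gaps by $u=\ell/(4K\beta)$. Give each member of a basis an independent, uniformly random type. Give all other buyers zero scores and gaps.

Every gap has mean zero and absolute value at most $ue^{1/\beta}\le\ell e^{2/\beta}/K=\sigma$, so it is $\sigma$-sub-Gaussian. Every resulting profile has $L^*\le4K\beta u=\ell$ by Theorem 4.1. The error probability in (4) is at least $1/4$. Lemma 3.2(a) gives expected loss at least $Ku/8=(\ell\ln\Gamma)/64$. □

**Remark 2.** For zero-mean sub-Gaussian gaps, Theorem 4.4 shows that a large competitive ratio can be forced only by profiles with exponentially large $K\sigma/L^*$. This explains the long tail of $Z$. If tests may be biased, the lower bound of Theorem 4.3 works with $Z=0$, using laws with at most two atoms.

## 5 PROFIT GAP WITH VARIABLE WINNERS

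Let $F(y)=\max_{p\ge0}p\,|\{i:y_i\ge p\}|$ be the optimal fixed-price profit. Li et al. place the gap between its production and test versions between orders $N$ and $N\sqrt{\ln N}$ [10, Section 5.1]. The answer depends on $\sigma$ as well as $N$.

**Theorem 5.1.** *Let $n=\min\{N,1/\sigma\}\to\infty$. Over all $x\in[0,1]^N$ and all zero-mean $\sigma$-sub-Gaussian score gaps,*
$$\sup\big(F(x)-\mathbb EF(x+a)\big)=(1+o(1))\,\sigma N\sqrt{2\ln n}.$$
*The upper bound allows dependent gaps. Independent Gaussian gaps attain the lower bound.*

*Proof.* Lowering the optimal price for $x$ by $t\ge0$ shows that
$$F(x)-F(x+a)\le Nt+|\{i:a_i<-t\}|.$$
For $t=\sigma\sqrt{2\ln(1/\sigma)}$, the last term has expectation at most $\sigma N$. For $t=\max_i(-a_i)^+$, it vanishes, and the sub-Gaussian maximal inequality gives $\mathbb Et\le\sigma\sqrt{2\ln(N+1)}$. The better choice proves the upper bound.

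For the lower bound, let $x_i=1$ and $a_i=\sigma g_i$, with independent standard Gaussians $g_i$. Fix $\epsilon\in(0,1)$. Put $u=(1-\epsilon)\sqrt{2\ln n}$ and $B=|\{i:g_i\le-u\}|$.

Prices up to $1-\sigma u$ earn at most $N-\sigma Nu$. Higher prices exclude those $B$ buyers and earn at most $N-B+\sigma\sum_i|g_i|$. Hence
$$F(x)-F(x+a)\ge\min\{\sigma Nu,B\}-\sigma\sum_i|g_i|.$$
For large $n$, the Gaussian tail gives $\mathbb EB\ge Nn^{\epsilon-1}\ge n^\epsilon\max\{1,\sigma N\}$. By Chebyshev's inequality, $B\ge\mathbb EB/2\ge\sigma Nu$ with probability $1-o(1)$. The subtracted term has expectation at most $\sigma N$. Letting $\epsilon\to0$ completes the proof. □

The lower bound also applies to every candidate price set containing 1. It therefore applies to every auction that charges one such price to buyers whose test scores meet it, including the exponential mechanism of [10]. The factor $\sqrt{\ln N}$ is necessary when $\sigma\le N^{-c}$ for a fixed $c>0$.

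## 6 RELATED WORK

**Selection from noisy observations.** The closest work is [12], from which we take the minimax benchmark and the use of offsets. Revenue-like tail quantities already appear there. So does an equal-revenue example showing that choosing the largest unbiased observation can be arbitrarily worse than optimal. Our variable $Z$ follows that idea. We add the matroid characterization and the tight bounds for unknown laws. Other studies select among values drawn from a common prior [2, 7, 9], or correct predicted prices in advertisement auctions [3]. The equal-variance rate in Corollary 4.2 is the familiar rate for Gaussian order statistics.

**Auction techniques.** The quantity $U$ is a version of the ex-ante relaxation in revenue maximization [1, 5]. The span estimate in Lemma 3.2 is a standard argument from contention resolution [6], and (3) and (4) use the two-prior method of statistics [13]. Lobel et al. [11] use a price buffer to obtain an $O(\sigma\sqrt{\log(1/\sigma)})$ revenue loss in a Bayesian model with noisy predictions. The upper bound of Theorem 5.1 uses the same device.

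## 7 CONCLUSIONS

For independent test-production gaps, the smallest worst-case expected welfare loss is determined, up to constants, by revenues computed from the gaps. Under any matroid constraint, the auction of Li et al. needs only one offset per buyer and a zero reserve to reach it. When the laws must be learned from $k$ past gaps per buyer, every rule pays a factor of order $\chi^{1/k}$ on some profile, and an order statistic matches this factor. We have not optimized the constants. Correlated gaps, and calibration data biased by the selection of past winners, remain open.
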